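# THE SIZE OF UPPER AND LOWER ESTIMATES FOR A FRÉCHET NORMAL CONE WITH TWO MOVING RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fréchet normal cone to the graph of the normal cone mapping of $m$ linear inequalities in a Euclidean space. If all right-hand sides move, or at most one does, this cone has an exact formula of size $O(m)$. We show that with two moving right-hand sides even very coarse upper and lower estimates can require exponential size. We measure the error by the truncated Hausdorff distance, so that trivial estimates have error at most $1$. For $Cm^{-1/2}\log m\le\varepsilon\le1/2$, the logarithm of the worst-case size needed for error $1-\varepsilon$ lies between $c\varepsilon^2m/\log(1/\varepsilon)$ and $C\varepsilon^2m\log(1/\varepsilon)$. The lower bound uses a rank theorem of Pelleriti and Pokutta. It allows auxiliary variables and matrix inequalities, and it holds for systems satisfying positive linear independence and the Slater condition. The upper bound follows from a polyhedral approximation theorem for arbitrary closed convex cones.

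*Mathematics Subject Classification.* 49J53, 49J52, 90C22, 52A27.

*Key words and phrases.* Linear inequality system, partial perturbation, Fréchet normal cone, estimates, extension complexity.

## 1. Introduction

Fix vectors $a_1^*,\dots,a_m^*$ in a finite-dimensional Euclidean space $X$, which we identify with its dual. Put $T=\{1,\dots,m\}$ and
$$\Theta(b)=\{x\in X\mid\langle a_i^*,x\rangle\le b_i,\ i\in T\},\qquad b\in\mathbb R^m.\tag{1.1}$$
Let $J\subset T$ index the right-hand sides that may move, and let $\mathbb R^J$ be the space of all $p\in\mathbb R^m$ vanishing outside $J$. Given $\bar b\in\mathbb R^m$, define
$$\mathcal F_J(x,p)=N(x;\Theta(\bar b+p)),\qquad(x,p)\in X\times\mathbb R^J,\tag{1.2}$$
where $N$ is the normal cone of convex analysis. For $\bar x^*\in\mathcal F_J(\bar x,0)$ we are interested in the Fréchet normal cone
$$\mathcal N=\widehat N\big((\bar x,0,\bar x^*);\operatorname{gph}\mathcal F_J\big).\tag{1.3}$$
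Knowing $\mathcal N$ amounts to knowing the Fréchet coderivative of $\mathcal F_J$ at this point. We call convex cones $L\subset\mathcal N$ and $U\supset\mathcal N$ a *lower estimate* and an *upper estimate*.

Dontchev and Rockafellar [2] computed $\mathcal N$ for $J=\emptyset$. For $J=T$, Yao and Yen [17] gave an upper estimate, and Nam [9] proved it exact when the active vectors are linearly independent. Qui [11] studied this estimate together with a lower one. He showed that both can be strict, even under positive linear independence and the Slater condition. He later obtained an exact formula without any independence assumption [12], which settles the case $J=T$. Each of these descriptions uses $O(m)$ inequalities. For general parametric constraint systems, the graphical derivative of the normal cone mapping is studied in [4].

The approach of [11] is to enclose the cone between two simple ones. We determine how far this approach can go when only some right-hand sides move.

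The *size* of an estimate is the number of inequalities in its description. Equations and auxiliary variables are free, and a linear matrix inequality of order $r$ counts as $r$ inequalities. The *error* of an estimate is its truncated Hausdorff distance from $\mathcal N$, which never exceeds $1$.

Let $R_-(m,\varepsilon)$ be the least $r$ such that every cone (1.3) with at most $m$ inequalities and $|J|=2$ has a lower estimate of size at most $r$ and error at most $1-\varepsilon$. Define $R_+(m,\varepsilon)$ in the same way for upper estimates. We prove that there are absolute constants $c,C>0$ with
$$c\,\frac{\varepsilon^2m}{\log(1/\varepsilon)}\ \le\ \log R_\pm(m,\varepsilon)\ \le\ C\,\varepsilon^2m\log(1/\varepsilon)\tag{1.4}$$
whenever $m\ge3$ and $Cm^{-1/2}\log m\le\varepsilon\le1/2$.

Thus any fixed improvement on the trivial error $1$ costs size $2^{\Theta(m)}$ in the worst case, as does an exact formula. The best error that polynomial size can guarantee is $1-m^{-1/2+o(1)}$. The examples satisfy both regularity conditions considered in [11]. They also have as few moving right-hand sides as possible, since for $|J|\le1$ there is an exact formula of linear size.

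Two earlier works are closest to our lower bound. Sugishita and Carvalho [14] proved that bilevel linear programming with one upper-level variable is NP-complete. Like them, we extract many bits from one parameter by a linear program with lexicographic weights. Their theorem concerns exact optimization, whereas (1.4) concerns approximation and needs no complexity hypothesis. Pelleriti and Pokutta [10], building on [8, 7], bounded the positive semidefinite rank of matrices defined by strings with bounded independence. Their main applications are exponential bounds for combinatorial problems at fixed approximation factors. We use their rank theorem and their idea of comparing a code with a distant translate. To reach the exponent in (1.4), we place both codes in one cone (1.3) and its polar, using a number of inequalities that is linear in the code length, uniformly in $\varepsilon$.

The upper bound holds for every closed convex cone in $\mathbb R^n$, with $n$ in place of $m$. Covering the whole sphere with error $1-\varepsilon$ takes about $(1-\varepsilon)^{-n}$ rays, and we reduce the exponent from $\varepsilon n$ to $\varepsilon^2n\log(1/\varepsilon)$. For the related problem of approximating convex bodies up to a large dilation, see [1, 6].

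Section 2 fixes the terminology and states the quoted results. Section 3 identifies cases with a short exact formula. The upper and lower bounds in (1.4) are proved in Sections 4 and 5.

## 2. Basic definitions and preliminaries

Product spaces carry the Euclidean norm, and $\log$ is the natural logarithm. For a subset $\Omega$ of a Euclidean space, $\operatorname{pos}\Omega$ is the convex cone it generates, and
$$\Omega^*=\{y\mid\langle y,u\rangle\le0\ \ \forall u\in\Omega\}.$$
The Fréchet normal cone $\widehat N(\bar u;\Omega)$ consists of all $y$ such that $\langle y,u-\bar u\rangle\le o(\|u-\bar u\|)$ for $u\in\Omega$. By the Farkas lemma, $N(x;\Theta(b))$ is generated by the vectors $a_i^*$ active at $x\in\Theta(b)$. It is empty for $x\notin\Theta(b)$.

**Definition 1.** A convex cone $Q$ has *size at most $r$* if
$$Q=\{u\mid\exists w:\ \mathcal B(u,w)=0,\ \mathcal A(u,w)\succeq0\},\tag{2.1}$$
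where $w$ ranges over a finite-dimensional space, $\mathcal A$ and $\mathcal B$ are linear, and the values of $\mathcal A$ are real symmetric matrices of order $r$.

Diagonal maps $\mathcal A$ give the descriptions by $r$ linear inequalities. In particular, a cone with $r$ generators and its polar have size at most $r$. Sizes are subadditive under products and intersections, and adding a linear subspace costs nothing. The two estimates of [11] have size at most $3m$.

**Definition 2.** For convex cones $P\subset Q$, put
$$\operatorname{gap}(Q,P)=\sup\{\operatorname{dist}(u,P)\mid u\in Q,\ \|u\|\le1\}.$$
The *error* of a lower estimate $L$ of a cone $Q$ is $\operatorname{gap}(Q,L)$. The error of an upper estimate $U$ is $\operatorname{gap}(U,Q)$.

We have
$$\operatorname{dist}(u,P)=\max\{\langle y,u\rangle\mid y\in P^*,\ \|y\|\le1\},\tag{2.2}$$
which yields the identity of Walkup and Wets [15]:
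$$\operatorname{gap}(Q,P)=\operatorname{gap}(P^*,Q^*).\tag{2.3}$$
Suppose that $\operatorname{gap}(Q,P)\le1-\varepsilon$ with $0<\varepsilon<1$, and let $u\in Q$, $\|u\|\ge1$. The projection of $u$ onto the closure of $P$ has squared norm at least $1-(1-\varepsilon)^2>\varepsilon$. Hence
$$\langle\ell,u\rangle\ge\sqrt\varepsilon\quad\text{for some unit vector }\ell\in P.\tag{2.4}$$

The *positive semidefinite rank* $\operatorname{rk}_{\rm psd}M$ of a nonnegative matrix is the least order of matrices $A_i,B_j\succeq0$ with $M_{ij}=\operatorname{tr}(A_iB_j)$. It is subadditive. The next lemma is the conic form of the standard factorization theorem.

**Lemma 2.1.** (Cf. [5]) *If $Q$ has size at most $r$, then every finite matrix $(-\langle u_i,y_j\rangle)$ with $u_i\in Q$ and $y_j\in Q^*$ has positive semidefinite rank at most $r$.*

*Proof.* Let $W$ be the span of the feasible pairs $(u,w)$ in (2.1). Choose a feasible pair at which $\mathcal A$ has maximal rank. Since sums of feasible pairs are feasible, the range of this matrix contains the range of every value of $\mathcal A$ on $W$. If the range is zero, $Q$ is a subspace and all entries vanish. Otherwise we restrict $\mathcal A$ to this range, so that it is positive definite at a point of $W$.

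The problem of minimizing $-\langle u,y_j\rangle$ over $(u,w)\in W$ with $\mathcal A(u,w)\succeq0$ is then strictly feasible and has value $0$. Conic duality gives $B_j\succeq0$ such that $-\langle u,y_j\rangle=\operatorname{tr}(\mathcal A(u,w)B_j)$ on $W$. Take $A_i=\mathcal A(u_i,w_i)$ for feasible pairs $(u_i,w_i)$. $\square$

A set $Y\subset\{-1,1\}^D$ is *$t$-wise uniform* if any $t$ or fewer coordinates of a uniformly chosen element of $Y$ are independent uniform signs.

**Theorem 2.2.** (See [10, Main Theorem 1]) *There are absolute constants $c_1,c_2>0$ with the following property. Let $Y,Y'\subset\{-1,1\}^D$ be $2d$-wise uniform, where $d\ge1$, and let $\delta>0$. For each $y'\in Y'$ let $F_{y'}$ be an affine function on $\mathbb R^D$ such that*
$$0\le F_{y'}(y)\le1\quad(y\in Y),\qquad F_{y'}(y'/2)\le-\delta.$$
*Then $M=(F_{y'}(y))_{y\in Y,\,y'\in Y'}$ satisfies $(\operatorname{rk}_{\rm psd}M)^2\ge c_1\delta e^{c_2d}$.*

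The theorem in [10] allows polynomials of degree at most $d$ and a noise operator $T_{\rho^2}$ with any $\rho\in(0,1)$. We have taken degree one and $\rho^2=1/2$, in which case $T_{\rho^2}F(y)=F(y/2)$.

## 3. Exact formulae

Let $I=\{i\in T\mid\langle a_i^*,\bar x\rangle=\bar b_i\}$ and
$$K=\{v\in X\mid\langle a_i^*,v\rangle\le0\ (i\in I),\ \langle\bar x^*,v\rangle=0\}.$$
Denote by $S$ the set of all $(h,p)\in X\times\mathbb R^J$ for which $h$ solves
$$\text{maximize }\langle\bar x^*,h\rangle\quad\text{subject to}\quad\langle a_i^*,h\rangle\le p_i\quad(i\in I).\tag{3.1}$$
The set $S$ is a cone, in general not convex.

**Proposition 3.1.** *For every $J\subset T$ one has $\mathcal N=S^*\times K$.*

*Proof.* For small $(h,p)$, the constraints outside $I$ hold strictly at $\bar x+h$. Hence $(h,p)\in S$ if and only if $\bar x^*\in\mathcal F_J(\bar x+h,p)$.

The mapping $\mathcal F_J$ takes finitely many values, all closed. A value that comes sufficiently close to $\bar x^*$ therefore contains $\bar x^*$. So every point $(\bar x+h,p,u^*)$ of the graph near $(\bar x,0,\bar x^*)$ satisfies $(h,p)\in S$ and $u^*\in\operatorname{pos}\{a_i^*\mid i\in I\}$. For $(x^*,p^*)\in S^*$ and $v\in K$ this gives
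$$\langle x^*,h\rangle+\langle p^*,p\rangle+\langle v,u^*-\bar x^*\rangle\le0.$$
Thus $S^*\times K\subset\mathcal N$.

Conversely, the graph contains short segments issuing from $(\bar x,0,\bar x^*)$ in the directions $(h,p,0)$ with $(h,p)\in S$, the directions $(0,0,a_i^*)$ with $i\in I$, and the directions $(0,0,\pm\bar x^*)$. A Fréchet normal has nonpositive inner product with each of them, so it lies in $S^*\times K$. $\square$

Let $\Lambda$ be the set of multipliers $\lambda\in\mathbb R_+^I$ with $\bar x^*=\sum_{i\in I}\lambda_ia_i^*$. Let $I_1$ consist of those $i\in I$ for which some $\lambda\in\Lambda$ has $\lambda_i=0$.

**Proposition 3.2.** (a) *If the vectors $a_i^*$, $i\in I\setminus J$, are linearly independent, then*
$$\mathcal N=\Big\{\Big(-\sum_{i\in I}b_i^*a_i^*,\ b_J^*,\ v\Big)\ \Big|\ b^*\in\mathbb R^m,\ b^*_{T\setminus I}=0,\ b^*_{I_1}\le0,\ v\in K\Big\},$$
*and $\mathcal N$ has size at most $2m$.*

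(b) *If $|J|\le1$, then $\mathcal N$ has size at most $3m+2$.*

(c) *In every case $\mathcal N$ has size at most $2^m+m$.*

*Proof.* Put $\Phi(h,p)=(p_i-\langle a_i^*,h\rangle)_{i\in I}$. Complementary slackness gives $S=\Phi^{-1}(\Sigma)$, where
$$\Sigma=\{s\in\mathbb R_+^I\mid\langle\lambda,s\rangle=0\text{ for some }\lambda\in\Lambda\}.$$

(a) Here $\Phi$ is surjective, so $S^*=\Phi^{\top}(\Sigma^*)$. Every element of $\Sigma$ is supported in $I_1$, and the coordinate vector $e_i$ belongs to $\Sigma$ for each $i\in I_1$. Hence $\Sigma^*$ is defined by $b^*_{I_1}\le0$.

(b) For $J=\emptyset$ we have $S=K\times\{0\}$. Let $J=\{j\}$. If (3.1) is feasible for $p=\pm e_j$, its value $\omega_\pm$ is finite because $\Lambda\ne\emptyset$. In this case let $S_\pm$ be the set of pairs $(h,\pm te_j)$ satisfying
$$t\ge0,\qquad\Phi(h,\pm te_j)\ge0,\qquad\langle\bar x^*,h\rangle=t\omega_\pm.$$
Otherwise put $S_\pm=K\times\{0\}$. By homogeneity $S=S_+\cup S_-$, so $S^*=S_+^*\cap S_-^*$. By the Farkas lemma, each $S_\pm^*$ has size at most $m+1$.

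(c) The set $S$ is a union of faces of the polyhedral cone $\{\Phi\ge0\}$. Modulo its lineality space, this cone has at most $2^m$ extreme rays. Hence $S^*$ is defined by equations and at most $2^m$ inequalities. $\square$

For $J=T$, part (a) recovers the exact computation in [12]. The large bound in (c) leads to two questions.

**Question 1.** *Does $\mathcal N$ have an exact formula of polynomial size when $|J|=2$ and the vectors $a_i^*$ are positively linearly independent?*

**Question 2.** *How small an error can upper and lower estimates of a given size guarantee?*

## 4. Construction of estimates

We need to know that many pairs in any family of unit vectors are positively correlated. The proof uses Welch's moment inequality [16] and the positivity of odd moments, both standard tools for spherical codes.

**Lemma 4.1.** *Let $w,w'$ be independent and identically distributed random unit vectors in $\mathbb R^n$, and let $0<\varepsilon\le1/5$. Then*
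$$\mathbb P\big(\langle w,w'\rangle>\varepsilon\big)\ge\varepsilon^{48\varepsilon^2n+3}.$$

*Proof.* Put $\xi=\langle w,w'\rangle$ and $j=\lceil24\varepsilon^2n\rceil$, so that $1\le j\le n$. The positive semidefinite matrix $G=\mathbb E\,[w^{\otimes j}(w^{\otimes j})^\top]$ has trace $1$, and its rank is at most
$$\binom{n+j-1}{j}\le\Big(\frac{2en}{j}\Big)^j\le(2\varepsilon)^{-2j}.$$
Hence $\mathbb E\,\xi^{2j}=\operatorname{tr}G^2\ge(2\varepsilon)^{2j}$. Jensen's inequality gives $\mathbb E|\xi|^{2j+1}\ge(2\varepsilon)^{2j+1}$. Moreover, $\mathbb E\,\xi^{2j+1}=\|\mathbb E\,w^{\otimes(2j+1)}\|^2\ge0$. Since $\xi\le1$, we obtain
$$\varepsilon^{2j+1}+\mathbb P(\xi>\varepsilon)\ \ge\ \mathbb E\max\{\xi,0\}^{2j+1}\ \ge\ \tfrac12(2\varepsilon)^{2j+1}.$$
So $\mathbb P(\xi>\varepsilon)\ge\varepsilon^{2j+1}$, and $2j+1\le48\varepsilon^2n+3$. $\square$

**Theorem 4.2.** *Let $Q\subset\mathbb R^n$ be a closed convex cone and $0<\varepsilon\le1/5$. Put*
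$$r=1+2n\log(9/\varepsilon)\,\varepsilon^{-48\varepsilon^2n-3}.$$
*Then $Q$ has a lower estimate with at most $r$ generators and an upper estimate defined by at most $r$ linear inequalities, each with error at most $1-\varepsilon$.*

*Proof.* Let $\Omega$ be the set of unit vectors $y$ for which there is a unit vector $u(y)\in Q$ with $\langle y,u(y)\rangle\ge1-\varepsilon$. Choose an $\varepsilon/4$-net $\Omega_0\subset\Omega$ with $|\Omega_0|\le(9/\varepsilon)^n$. Say that $u$ *cuts off* $y$ if $\langle y,u\rangle>\varepsilon/4$.

We claim that, for every nonempty $\Omega_1\subset\Omega_0$, some unit vector of $Q$ cuts off at least the fraction
$$\gamma=\tfrac12\varepsilon^{48\varepsilon^2n+3}$$
of $\Omega_1$. Draw $y,y'$ independently and uniformly from $\Omega_1$. Put
$$a=\tfrac12(y+u(y)),\qquad f=\tfrac12(y-u(y)),$$
and define $a',f'$ from $y'$ in the same way. Then $\|a\|^2\ge1-\varepsilon/2$ and $\|f\|^2\le\varepsilon/2$, and likewise for $a',f'$. By Lemma 4.1, the inequality $\langle a,a'\rangle>\varepsilon\|a\|\|a'\|$ holds with probability at least $2\gamma$. When it holds,
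$$\langle y,u(y')\rangle+\langle y',u(y)\rangle=2\langle a,a'\rangle-2\langle f,f'\rangle>2\varepsilon\Big(1-\frac\varepsilon2\Big)-\varepsilon>\frac\varepsilon2.$$
The two terms on the left have the same distribution, so $u(y')$ cuts off $y$ with probability at least $\gamma$. Fixing a suitable $y'$ proves the claim.

Apply the claim repeatedly to the points of $\Omega_0$ not yet cut off. After $s$ steps at most $(9/\varepsilon)^ne^{-\gamma s}$ points remain. The process therefore ends with a set $V\subset Q$ of at most $r$ unit vectors.

By the choice of the net, each $y\in\Omega$ has positive inner product with some element of $V$. Thus the polar of $L=\operatorname{pos}V$ does not meet $\Omega$, and (2.2) gives $\operatorname{gap}(Q,L)\le1-\varepsilon$. For the upper estimate, apply this construction to $Q^*$, take polars, and use (2.3). $\square$

**Corollary 4.3.** *There is an absolute constant $C$ such that, for every $J$ and $m^{-1/2}\le\varepsilon\le1/2$, the cone $\mathcal N$ has polyhedral upper and lower estimates of error at most $1-\varepsilon$ and size at most $\exp(C\varepsilon^2m\log(1/\varepsilon))$.*

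*Proof.* Let $X_1$ be the span of the $a_i^*$. By Proposition 3.1, $\mathcal N$ is the orthogonal sum of the subspace $\{0\}\times\{0\}\times X_1^\perp$ and a cone $Q\subset X_1\times\mathbb R^J\times X_1$. It suffices to estimate $Q$ inside the latter space, whose dimension is at most $3m$.

For $\varepsilon\le1/5$, apply Theorem 4.2 and note that $\varepsilon^2m\ge1$ and $\log m\le\varepsilon^2m+2\log(1/\varepsilon)$. For $\varepsilon>1/5$, use $1/2$-nets of the unit vectors of $Q$ and of $Q^*$ as generators. These nets can be chosen with at most $5^{3m}$ elements. $\square$

## 5. Lower bound

The following theorem answers Question 1 in the negative. Together with Corollary 4.3, it proves (1.4).

**Theorem 5.1.** *There are absolute constants $c,C_0>0$ with the following property. Let $m\ge3$ and $C_0m^{-1/2}\log m\le\varepsilon\le1/2$. Then there are a system (1.1) with at most $m$ inequalities and at most $m$ variables, a set $J$ with $|J|=2$, and a point $(\bar x,0,\bar x^*)\in\operatorname{gph}\mathcal F_J$ such that:*

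(a) *the vectors $a_i^*$ are positively linearly independent, and the Slater condition holds for every right-hand side;*

(b) *every upper estimate and every lower estimate of $\mathcal N$ with error at most $1-\varepsilon$ has size at least*
$$\exp\big(c\,\varepsilon^2m/\log(1/\varepsilon)\big).$$

The proof uses three lemmas. The first describes a configuration that obstructs both kinds of estimates. Test vectors of a similar shape appear in [6]. For $z\in\mathbb R^D$ we write $\hat z=z/\sqrt D$.

**Lemma 5.2.** *Let $0<\varepsilon\le1/2$ and $\tau=\sqrt\varepsilon/7$. Let $Z,Z'\subset\{-1,1\}^D$ be $2d$-wise uniform, where $d\ge1$. Suppose that a closed convex cone $Q\subset\mathbb R\times\mathbb R^D\times\mathbb R^q$ satisfies*
$$u_{z'}:=(-\tau,\hat z',0)\in Q\quad(z'\in Z'),\qquad s_z:=(\tau,\hat z,y_z)\in Q^*\quad(z\in Z)$$
*for some vectors $y_z$ with $\|y_z\|_1\le\tau$. If an upper or lower estimate of $Q$ has size at most $r$ and error at most $1-\varepsilon$, then*
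$$(r+2q+1)^2\ge\tfrac12c_1\tau e^{c_2d}.\tag{5.1}$$

*Proof.* First let $L$ be such a lower estimate. By (2.4), for each $z'\in Z'$ there is a unit vector $\ell_{z'}=(\alpha,g,h)\in L$ with $\langle\ell_{z'},u_{z'}\rangle\ge7\tau$. In particular, $\langle g,\hat z'\rangle\ge6\tau$. The affine function
$$F_{z'}(z)=\tau-\alpha\tau-\langle g,\hat z\rangle$$
satisfies $F_{z'}(z'/2)\le2\tau-3\tau=-\tau$. For $z\in Z$ we have $F_{z'}(z)\le2$ and
$$F_{z'}(z)=-\langle\ell_{z'},s_z\rangle+\big(\tau+\langle h,y_z\rangle\big).$$
Since $s_z\in Q^*\subset L^*$, the first term is nonnegative. By Lemma 2.1 it defines a matrix of positive semidefinite rank at most $r$. The second term equals
$$(\tau-\|y_z\|_1)+\sum_{i=1}^q\Big((1+h_i)\,y_{z,i}^++(1-h_i)\,y_{z,i}^-\Big),$$
where $t^\pm=\max\{\pm t,0\}$. This is a sum of $2q+1$ products of a nonnegative function of $z$ and a nonnegative function of $z'$. So $(F_{z'}(z))$ is a nonnegative matrix of positive semidefinite rank at most $r+2q+1$. Theorem 2.2, applied to $F_{z'}/2$ with $\delta=\tau/2$, gives (5.1).

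Now let $U$ be such an upper estimate. By (2.3) and (2.4), for each $z\in Z$ there is a unit vector $\ell_z=(\alpha,g,h)\in U^*$ with $\langle\ell_z,s_z\rangle\ge7\tau$. Hence $\langle g,\hat z\rangle\ge5\tau$. The affine function
$$F_z(z')=\alpha\tau-\langle g,\hat z'\rangle$$
satisfies $F_z(z/2)\le-\tau$. For $z'\in Z'$ we have $u_{z'}\in U$, and therefore $F_z(z')=-\langle\ell_z,u_{z'}\rangle\in[0,2]$. By Lemma 2.1 this matrix has positive semidefinite rank at most $r$. Apply Theorem 2.2 to $F_z/2$, with the roles of $Z$ and $Z'$ exchanged. $\square$

Next we construct $Z$ and $Z'$. The counting argument is the usual one for sparse codes [3]. Composing sparse layers to save operations is also familiar from coding theory; see [13]. Sign vectors are multiplied coordinatewise.

**Lemma 5.3.** *Let $k\ge11$ and $d\ge1$ be integers, and put $n=32kd$ and $D=k2^kd$. There are a group homomorphism $\chi:\{-1,1\}^n\to\{-1,1\}^D$ and a sign vector $w$ such that:*

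(a) *$\chi$ can be evaluated by a fixed sequence of at most $4D$ multiplications of two signs;*

(b) *the image $Z$ of $\chi$ and its translate $Z'=wZ$ are $2d$-wise uniform;*

(c) *$\langle\hat z,\hat z'\rangle\le8\cdot2^{-k/2}$ for all $z\in Z$ and $z'\in Z'$.*

*Proof.* Form $B$ monomials in $A$ sign variables, each by multiplying $f\ge2$ variables drawn independently and uniformly. The product of $l$ given monomials is constant only if the $lf$ draws can be matched in equal pairs. This has probability at most $(lf/A)^{lf/2}$. Hence the probability that some product of between $1$ and $t$ of the monomials is constant is at most
$$\sum_{l=1}^t\Big[\frac{eB}{l}\Big(\frac{lf}{A}\Big)^{f/2}\Big]^l.$$
The bracket is nondecreasing in $l$. If it is at most $1/2$ for $l=t$, the sum is less than $1$, and some choice of monomials has no such constant product.

We use this twice:

- For $(A,B,f,t)=(n,\,2^kd,\,k,\,8d)$, the bracket at $l=t$ is $e/8<1/2$.
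- For $(A,B,f,t)=(2^kd,\,D,\,4,\,2d)$, it is $32ek2^{-k}<1/2$.

Let $\chi$ be the composition of the two resulting maps. It needs at most $k2^kd+3D=4D$ multiplications. A product of between $1$ and $2d$ coordinates of $\chi$ reduces to a product of between $1$ and $8d$ distinct intermediate variables. It is therefore a nonconstant monomial in the inputs and has mean zero. This proves that $Z$, and every translate of $Z$, is $2d$-wise uniform.

For uniform $w$ and fixed $z$, Hoeffding's inequality gives $\mathbb P(\langle w,z\rangle>\sqrt{2nD})\le e^{-n}$. Since $|Z|\le2^n$, some $w$ satisfies
$$\langle w,z\rangle\le\sqrt{2nD}=8\cdot2^{-k/2}D\qquad\forall z\in Z.$$
As $Z$ is a group and $\langle z_1,wz_2\rangle=\langle w,z_1z_2\rangle$, assertion (c) follows. $\square$

The last lemma turns a recursion of maxima into an inequality system. It is an elementary case of lexicographic weighting; compare [14].

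**Lemma 5.4.** *For $3\le i\le\nu$, let $\varphi_i,\psi_i$ be linear forms in $x_1,\dots,x_{i-1}$. For $p\in\mathbb R^2$, define $x(p)\in\mathbb R^\nu$ by*
$$x_1=-p_1,\qquad x_2=-p_2,\qquad x_i=\max\{\varphi_i(x),\psi_i(x)\}\quad(i\ge3).\tag{5.2}$$
*Consider the system*
$$-x_1\le p_1,\quad-x_2\le p_2,\quad\varphi_i(x)-x_i\le0,\quad\psi_i(x)-x_i\le0\quad(i\ge3),\tag{5.3}$$
*with $\bar b=0$, $\bar x=0$ and $J=\{1,2\}$. It has property* (a) *of Theorem 5.1. Moreover, there is $\bar x^*\in\mathcal F_J(0,0)$ for which*
$$\mathcal N=\{(x(p),p)\mid p\in\mathbb R^2\}^*\times\{0\}.\tag{5.4}$$

*Proof.* For any right-hand side, choosing $x_1,x_2,\dots$ successively large enough gives a Slater point. A nontrivial nonnegative combination of the $a_i^*$ is negative at a Slater point of $\Theta(0)$, so it cannot vanish. This proves (a).

Let $A\ge1$ bound the absolute values of the coefficients of all $\varphi_i,\psi_i$. Put $\kappa=4A+1$ and $\bar x^*=-(\kappa^{-1},\dots,\kappa^{-\nu})$. If $x$ satisfies (5.3) and $\Delta=x-x(p)$, then $\Delta_i\ge-A\sum_{j<i}|\Delta_j|$ for every $i$. Hence $\Delta_i\ge|\Delta_i|-2A\sum_{j<i}|\Delta_j|$, and
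$$-\langle\bar x^*,\Delta\rangle\ge\Big(1-\frac{2A}{\kappa-1}\Big)\sum_j\kappa^{-j}|\Delta_j|=\frac12\sum_j\kappa^{-j}|\Delta_j|.$$
So $x(p)$ is the unique maximizer of $\langle\bar x^*,\cdot\rangle$ subject to (5.3). Since $x(0)=0$, we get $\bar x^*\in\mathcal F_J(0,0)$ and $K=\{0\}$. All constraints are active at the origin, so (5.4) follows from Proposition 3.1. $\square$

*Proof of Theorem 5.1.* Put
$$\tau=\frac{\sqrt\varepsilon}{7},\qquad k=\Big\lceil2\log_2\frac{400}{\varepsilon}\Big\rceil,\qquad d=\Big\lfloor\frac{m}{11k2^k}\Big\rfloor,\qquad\Gamma=\frac{\varepsilon^2m}{\log(1/\varepsilon)}.$$
Then $k\ge11$, and $11k2^k\le C_1\varepsilon^{-2}\log(1/\varepsilon)$ for an absolute constant $C_1$. For $C_0\ge1$, the hypothesis gives $\varepsilon\ge m^{-1/2}$ and $\Gamma\ge C_0^2\log m$. Thus, if $C_0$ is large enough,
$$d\ \ge\ \frac{\Gamma}{2C_1}\ \ge\ \frac{C_0^2}{2C_1}\log m\ \ge\ 1.\tag{5.5}$$
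Take $n,D,\chi,Z,Z'$ from Lemma 5.3. By the choice of $k$,
$$\langle\hat z,\hat z'\rangle\le\varepsilon/50\le\tau^2\qquad(z\in Z,\ z'\in Z').\tag{5.6}$$

*Step 1: the system.* We build a recursion of the form (5.2). After $x_1,x_2$, introduce the following four groups of variables in turn, each for $i=1,\dots,n$:
$$g_i=\max\{\theta_i,-\theta_i\},\qquad t_i=\max\{t_{i-1},-g_i\},$$
$$f_i=\max\{\theta_i,-\mu\},\qquad f_i'=\max\{-f_i,-\mu\}.$$
Here the symbols
$$\theta_1=x_1,\qquad\theta_{i+1}=3g_i-2x_2,\qquad t_0=-g_1,\qquad\mu=-t_n$$
abbreviate linear forms in earlier variables. For every $p$ we have
$$\mu=\min_{1\le i\le n}|\theta_i|\ge0,\qquad-f_i'=\mu\sigma_i,$$
where $\sigma_i\in\{-1,1\}$ is the sign of $\theta_i$, chosen arbitrarily if $\theta_i=0$.

If two forms $\alpha,\beta$ have the values $\mu s$ and $\mu s'$ with $s,s'\in\{-1,1\}$, then
$$\max\{\alpha+\beta-\mu,\ -\alpha-\beta-\mu\}=\mu ss'.$$
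Adding one such variable for each multiplication in Lemma 5.3(a) therefore computes all coordinates of $\mu\chi(\sigma)$.

Finally, put $H=3(m+2)/\tau$. Add $D+1$ *output variables*, each with $\varphi_i=\psi_i$, whose values form the vector
$$H\mu\,(\tau,\hat z),\qquad z=\chi(\sigma)\in Z.\tag{5.7}$$

The resulting system (5.3) has at most
$$2+2(4n+4D+D+1)\le11D\le m$$
inequalities, and no more variables than inequalities. Choose $\bar x^*$ by Lemma 5.4, which also gives assertion (a).

*Step 2: the test vectors.* Write the space $X\times\mathbb R^J\times X$ as $\mathbb R\times\mathbb R^D\times\mathbb R^q$, placing the output coordinates of the first copy of $X$ first. Then $q\le2m+2$.

Let $z'\in Z'$. By (5.6) and (5.7), for every $p\in\mathbb R^2$,
$$\big\langle(-\tau,\hat z',0),\,(x(p),p,0)\big\rangle=H\mu\big(\langle\hat z,\hat z'\rangle-\tau^2\big)\le0.$$
Hence $(-\tau,\hat z',0)\in\mathcal N$ by (5.4).

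Now let $z=\chi(\sigma)\in Z$. Define numbers backwards by
$$\theta_n=\sigma_n,\qquad\theta_i=\sigma_i(\theta_{i+1}+2)/3\quad(i<n).$$
Then $1/3\le|\theta_i|\le1$, the sign of $\theta_i$ is $\sigma_i$, and $\theta_{i+1}=3|\theta_i|-2$. For $p=(-\theta_1,-1)$ the recursion of Step 1 reproduces these numbers, so $1/3\le\mu\le1$. Both coordinates of $p$ and all non-output coordinates of $x(p)$ have absolute value at most $1$. By (5.4),
$$\frac1{H\mu}(x(p),p,0)=(\tau,\hat z,y_z)\in\mathcal N^*,\qquad\|y_z\|_1\le\frac{3(m+2)}{H}=\tau.$$

*Step 3: the size.* Lemma 5.2 now applies to $Q=\mathcal N$. An upper or lower estimate of size $r$ and error at most $1-\varepsilon$ satisfies
$$(r+4m+5)^2\ge\frac{c_1}{14}\,m^{-1/4}e^{c_2d}.$$
By (5.5), a sufficiently large absolute constant $C_0$ makes this imply
$$r\ge e^{c_2d/4}\ge e^{c_2\Gamma/(8C_1)}.$$
This is assertion (b). $\square$

We record what the two bounds say about Question 2 at the ends of the range of $\varepsilon$.

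**Corollary 5.5.** *Consider all cones (1.3) with at most $m$ inequalities and $|J|=2$, and let $m\to\infty$.*

(a) *For each fixed $\eta\in[0,1)$, the worst-case size needed for an upper estimate with error at most $\eta$ is $2^{\Theta(m)}$. The same holds for lower estimates.*

(b) *Upper and lower estimates of size $m^{O(1)}$ and error at most $1-m^{-1/2}$ always exist. For each $a>0$ there is $C_a$ such that, for all large $m$, some of these cones have no upper or lower estimate of size at most $m^a$ and error at most $1-C_am^{-1/2}\log m$.*

*Proof.* For (a), combine Proposition 3.2(c) with Theorem 5.1 for $\varepsilon=\min\{1/2,1-\eta\}$. For (b), apply Corollary 4.3 with $\varepsilon=m^{-1/2}$. Then apply Theorem 5.1 with $\varepsilon=C_am^{-1/2}\log m$, where $C_a\ge C_0$ and $cC_a^2>a$. $\square$

**Remark 1.** The same system, at the same point, has an exact formula of size at most $2m$ if all right-hand sides move, and of size at most $3m+2$ if only one moves. The exponential size is therefore caused by the choice of $J$. Since $K=\{0\}$ in the examples, the lower bound also applies to estimates of the single coderivative value $\widehat D^*\mathcal F_J(0,0,\bar x^*)(0)=S^*$.

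**Remark 2.** The systems of Theorem 5.1 depend on both $m$ and $\varepsilon$, and Lemma 5.3 supplies them by a probabilistic argument. The two sides of (1.4) differ by a factor of order $\log^2(1/\varepsilon)$. We do not know the exact power of the logarithm.
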